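\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\usepackage{enumerate}
\usepackage[authoryear,round]{natbib}

\newcommand{\proofbegin}{\paragraph{Proof.}}
\newcommand{\proofend}{\hfill$\blacksquare$\bigskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{How Close Can Adding and Removing Observations Be?\\
Lower Bounds for the Sample Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $d_n$ be the Kolmogorov distance between the laws of the shifts in the mean of $n$ i.i.d.\ observations caused by adding and by removing $k=o(n)$ observations. Mariadassou and Bar-Hen expanded the difference of these laws, with a leading term of order $k/n$. We prove lower bounds for every fixed non-degenerate distribution, without moment assumptions. Let $k\sim n^\alpha$ with $0\le\alpha<1$. Then $d_n=o(k/n)$ forces the tail to be regularly varying with index $-1/2$. Moreover, the infimum over all distributions of $\limsup (n/k)^{3/2}d_n$ is $1-\alpha$, up to absolute constant factors. For an arbitrary sequence $k=o(n)$, some distribution achieves $d_n=o((k/n)^{3/2})$ if and only if $k/n$ is slowly varying. Finally, if the third moment is finite and $k\to\infty$, the remainder of the expansion is at least $c(k/n)^3$ infinitely often, so the Gaussian order is optimal.
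\end{abstract}

\tableofcontents

\section{Introduction}

Consider i.i.d.\ observations $X_1,X_2,\dots$ with a non-degenerate distribution function $F$, and write $Y_n$ for the mean of the first $n$. A new batch of $k$ observations moves the mean by $Y_{n+k}-Y_n$. To decide whether this shift is unusually large, \citet{MB} compare it with the shift caused by deleting $k$ of the observations already at hand. For $k\sim n^\alpha$, under moment and non-lattice conditions that restrict $\alpha$, they expand the difference between the two distribution functions as an explicit term of order $k/n$ plus a remainder $o(k/n)$. For Gaussian data their remainder is $O((k/n)^3)$.

Two questions about the limits of this comparison follow. The first concerns the leading term. The comparison makes sense for every $F$, with or without moments: how close can the two laws be? The second concerns the remainder. Mariadassou and Bar-Hen describe the Gaussian case as the one where it is smallest, but they give no lower bound to that effect. A departure from normality could conceivably cancel the Gaussian remainder.

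Several lines of work come near these questions. Edgeworth expansions for combinations of independent means, such as those of \citet{DH}, describe laws in the normal domain of attraction, to an accuracy limited by moments and smoothness. Estimates of the distance between successive convolutions $F^{*n}$ and $F^{*(n+1)}$ need no moments \citep{AZ,Z}. But they are upper bounds, shown to be sharp by unfavourable examples, whereas we ask about the most favourable $F$.

The theory of identically distributed linear forms is closer in spirit, since both shifts are linear forms in the observations. Exact equality in law was studied by P\'olya, Marcinkiewicz and Linnik \citep[see][]{KLR}, and there are stability theorems for approximate equality \citep[for instance][]{YY}. Those results concern fixed forms. Our two forms change with $n$ and are asymptotically equal in law for large classes of $F$, so that the information lies in the rate. We know of no earlier lower bound on this rate that applies to every $F$.

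We answer both questions, for fixed $F$ and in the sense of upper limits as $n\to\infty$. For $k\sim n^\alpha$ with $0\le\alpha<1$, only tails of index $1/2$ can beat the order $k/n$. The symmetric stable law of that index reaches $(k/n)^{3/2}$, and no law reaches a smaller order. We also determine exactly which sequences $k=o(n)$ allow this second barrier to be broken. As for the remainder, no law with a third moment improves on the order $(k/n)^3$ when $k\to\infty$ and $k=o(n)$.

Section~\ref{Sec:Def} sets the notation and explains where the index $1/2$ comes from. Section~\ref{Sec:Main} states the results and Section~\ref{Sec:Test} discusses their scope. All proofs are in Section~\ref{Sec:Proofs}.

\section{Definitions and Notations}
\label{Sec:Def}

\subsection{Definition of $d_n$ and $R_n$}

Throughout, $F$ is non-degenerate and does not depend on $n$, and $k=k_n$ is a sequence of positive integers with $k_n=o(n)$. We write $r=r_n=n/k$ and $\eps=\eps_n=k/n$. Let $F_+$ and $F_-$ be the distribution functions of
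\[
\Delta_{n,+k}=Y_{n+k}-Y_n,\qquad \Delta_{n,-k}=Y_n-Y_{n-k}=\Delta_{n-k,+k},
\]
and put
\[
d_n=\sup_x|F_+(x)-F_-(x)|.
\]
When $F$ has finite variance $\sigma^2$, the remainder in the expansion of \citet{MB} is
\[
R_n=\sup_x\left|F_+\Big(\frac{\sqrt k\sigma x}{n}\Big)-F_-\Big(\frac{\sqrt k\sigma x}{n}\Big)-\frac kn\,\frac{xe^{-x^2/2}}{\sqrt{2\pi}}\right|.
\]
That paper first defines $\Delta_{n,-k}$ with the opposite sign, but its Eq.~(4) and its resampling algorithm use the sign above. Our results on $d_n$ hold with either sign, because the lower bounds are proved after symmetrization and the examples are symmetric.

An eventually positive measurable function $U$ is \emph{regularly varying} with index $\rho$ if $U(\lambda x)/U(x)\to\lambda^\rho$ as $x\to\infty$, for each $\lambda>0$. It is \emph{slowly varying} if $\rho=0$. A sequence $(a_n)$ is treated as the function $a_{\lfloor x\rfloor}$. We write $D=x\,d/dx$. Unless stated otherwise, $c$, $C$ and the constants implied by $\asymp$ are positive and absolute.

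\subsection{Characteristic Function}

Let $f$ be the characteristic function of $F$. Since $\Delta_{m,+k}$ is $k/(m+k)$ times the difference of two independent means,
\begin{equation}
\label{Eq:cf}
E e^{it\Delta_{m,+k}}=f\Big(\frac{t}{m+k}\Big)^k f\Big(\frac{-kt}{m(m+k)}\Big)^m .
\end{equation}
Taking $m=n$ gives $F_+$, and taking $m=n-k$ gives $F_-$.

The symmetric stable laws $f(t)=e^{-|t|^\tau}$ indicate what to expect. For them $\Delta_{m,+k}$ has the law of $s_mX_1$, where
\begin{equation}
\label{Eq:scale}
s_m=\frac{(k+k^\tau m^{1-\tau})^{1/\tau}}{m+k}.
\end{equation}
If $\tau>1$, the new batch dominates and $s_m$ is nearly proportional to $1/m$. Replacing $n$ by $n-k$ then changes the scale by a relative amount $k/n$. If $\tau<1$, the old sample dominates and $s_m$ is close to $km^{1/\tau-2}$. The dependence on $m$ disappears, to first order, exactly at $\tau=1/2$.

\begin{proposition}
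\label{Prop:Stable}
\begin{enumerate}[(i)]
\item If $f(t)=e^{-|t|^{1/2}}$, then $d_n\sim (k/n)^{3/2}\sup_x xF'(x)$.
\item For each single pair $(n,k)$ with $n\ge2k$, some symmetric stable law of index in $(0,1/2)$ satisfies $F_+=F_-$.
\end{enumerate}
\end{proposition}

Part (ii) rules out a lower bound at one sample size that is uniform in $F$. Our proofs use the fact that the same $F$ must serve at all sample sizes.

\section{Lower Bounds}
\label{Sec:Main}

\subsection{The Order $k/n$}

The exception found among stable laws is the only possible kind of exception.

\begin{theorem}
\label{Theo:First}
Let $F$ be non-degenerate, and suppose that $P(|X_1|>x)$ is not regularly varying with index $-1/2$. For every sequence $k=o(n)$,
\[
\limsup_{n\to\infty}\ \frac nk\log\Big(\frac nk\Big)\,d_n>0 .
\]
If in addition $k_{n+1}=O(k_n)$, then $\limsup_{n\to\infty}(n/k)\,d_n>0$.
\end{theorem}

The additional condition holds for $k\sim n^\alpha$ and for constant or logarithmic $k$. The theorem covers every non-degenerate $F$ with a finite absolute moment of some order greater than $1/2$, whether lattice, discrete or continuous. The Gaussian law shows that the second bound has the right order.

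\subsection{The Order $(k/n)^{3/2}$}

The next bound has no exceptional distributions.

\begin{theorem}
\label{Theo:Second}
There are absolute constants $c,C>0$ with the following property. If $k_n$ is regularly varying with index $\alpha\in[0,1)$, in particular if $k\sim n^\alpha$, then
\[
c(1-\alpha)\ \le\ \inf_F\ \limsup_{n\to\infty}\Big(\frac nk\Big)^{3/2}d_n\ \le\ C(1-\alpha),
\]
where the infimum runs over all non-degenerate distributions.
\end{theorem}

The constant vanishes as $\alpha\to1$, which suggests that nearly proportional batches escape the bound. We can describe all the sequences that do.

\begin{theorem}
\label{Theo:Slow}
Let $k=o(n)$ be any sequence of positive integers. There is a non-degenerate $F$ with $d_n=o\big((k/n)^{3/2}\big)$ if and only if $k_n/n$ is slowly varying.
\end{theorem}

For example, the order $(k/n)^{3/2}$ can be beaten for $k\sim n/\log n$. It cannot be beaten for any sequence with $k_n=O(n^{0.99})$, however irregular.

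\subsection{The Remainder}

We now return to the setting of \citet{MB}, where the term of order $k/n$ is explicit and can be subtracted.

\begin{theorem}
\label{Theo:Rem}
There is an absolute constant $c>0$ such that, for every non-degenerate $F$ with $E|X_1|^3<\infty$ and every sequence $k\to\infty$ with $k=o(n)$,
\[
\limsup_{n\to\infty}\Big(\frac nk\Big)^3R_n\ge c .
\]
\end{theorem}

Proposition~4.1 of \citet{MB} gives $R_n=O((k/n)^3)$ for Gaussian data, so the order is attained. Neither Cram\'er's condition nor further moments are assumed.

\section{Application to Test}
\label{Sec:Test}

\subsection{Calibration under $H_0$}

Suppose that consistency of the new batch is rejected when $\Delta_{n,+k}>x$, and that the level is reported as $1-F_-(x)$. The largest error in this report, over all thresholds $x$, is $d_n$. If the correction of order $k/n$ is included, with the true $\sigma$, the largest error is $R_n$. Our theorems therefore limit the accuracy of these two calibrations even when $F_-$ is known exactly. They make no statement about the conditional law obtained by resampling a given data set.

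\subsection{Discussion of the results}

\paragraph{About the obstruction:} For the stable law of index $1/2$, the error of order $(k/n)^{3/2}$ comes from the new batch. It can be cancelled by lowering the local tail index to $\frac12-\frac14\sqrt{k/n}$ at the quantiles of order $1/n$. But the sample sizes $n$ and $2n$ involve the same quantiles. Their requirements agree only if $k/n$ is asymptotically the same for both. The proofs of Theorems~\ref{Theo:Second} and \ref{Theo:Slow} make this precise.

\paragraph{About sharpness:} We do not determine the best constants in Theorems~\ref{Theo:Second} and \ref{Theo:Rem}, and we do not claim that the logarithm in Theorem~\ref{Theo:First} is needed. The laws that beat the order $k/n$ in Theorem~\ref{Theo:Second} have no mean. They mark the limit of the comparison, and are not proposed as models for testing a change of mean.

\section{Proofs}
\label{Sec:Proofs}

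\subsection{Previous Results}

We use the following facts from \citet{BGT}: see Theorems 1.5.2, 1.5.6, 1.8.2 and 1.7.2b, and Corollary 8.1.7. Regular variation at $0$ is defined as at infinity.

\begin{lemma}
\label{Lem:RV}
\begin{enumerate}[(i)]
\item Let $U$ be regularly varying with index $\rho$. Then $U(\lambda x)/U(x)\to\lambda^\rho$ locally uniformly in $\lambda>0$. For each $\eta>0$ and all large $x,y$, Potter's bound $U(y)/U(x)\le2\max_\pm(y/x)^{\rho\pm\eta}$ holds. There is a smooth $V\sim U$ with $DV/V\to\rho$.
\item If $U(s)=\int_0^s h$ is regularly varying at $0$ with index $\rho>0$ and $h$ is monotone, then $h(s)\sim\rho U(s)/s$.
\item If $1-Ee^{-\lambda|Z|}$ is regularly varying at $0$ with index $\rho\in(0,1)$, then $P(|Z|>x)$ is regularly varying with index $-\rho$.
\end{enumerate}
\end{lemma}

We also use P\'olya's criterion \citep[Chapter XV]{Feller}: an even continuous function with $f(0)=1$, convex on $(0,\infty)$ and vanishing at infinity, is a characteristic function. The Marcinkiewicz--Zygmund inequality gives $\|Y_m\|_3\le Cm^{-1/2}\|X_1\|_3$ for centered observations.

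For a finite signed measure $\mu$, let $\|\mu\|$ be its total variation, $\hat\mu$ its Fourier transform, and $\|\mu\|_K=\sup_x|\mu(-\infty,x]|$. Then $\|\mu*\nu\|_K\le\|\mu\|_K\|\nu\|$. If $\mu(\mathbb R)=0$, integration by parts gives
\begin{equation}
\label{Eq:parts}
\Big|\int h\,d\mu\Big|\le\|h'\|_1\|\mu\|_K\qquad\text{for bounded } h\in C^1(\mathbb R).
\end{equation}

\subsection{New Results}

The aim of this subsection is to turn a bound on $d_n$ into a differential inequality for a smoothed tail of $F$. Put
\[
w(t)=(1-t)_+^3\quad(t\ge0),\qquad W(x)=\int_0^1w(t)\cos(tx)\,dt .
\]
Integration by parts gives $W'(x)=-6N(x)/x^5$, with $N(x)=x^2+x\sin x+4\cos x-4$. For $x\ge0$ we have $N'(x)=x(2+\cos x)-3\sin x\ge0$, because $x-3\sin x/(2+\cos x)$ has derivative $(1-\cos x)^2/(2+\cos x)^2$. Hence $W$ decreases on $[0,\infty)$ from $1/4$ to $0$, and $\|W'\|_1=1/2$. Also $W(0)-W(x)\asymp\min(1,x^2)\asymp1-\sin x/x$.

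The first lemma allows logarithms to be taken with no loss in the order of the error. Its proof adapts the classical local argument for the Wiener--L\'evy theorem.

\begin{lemma}
\label{Lem:Log}
There is an absolute $c_0>0$ with the following property. Let $\mu_1,\mu_2$ be symmetric probability measures whose characteristic functions satisfy $\int_0^1(1-g_j)\,dt\le c_0$. Then $g_j\ge1/2$ on $[0,1]$, and
\[
\Big|\int_0^1w\,(\log g_1-\log g_2)\,dt\Big|\le C\|\mu_1-\mu_2\|_K .
\]
\end{lemma}

\proofbegin
Fix a real even Schwartz function $J$ with $\hat J=1$ on $[-1,1]$. Let $\nu_j$ be the signed measure with density $J-J*\mu_j$. It has total mass $0$, and $\hat\nu_j=1-g_j$ on $[-1,1]$. By Cauchy--Schwarz,
\[
\|\nu_j\|\le\int\|J-J(\cdot-x)\|_1\,\mu_j(dx)\le C\int\min(1,|x|)\,\mu_j(dx)\le C\sqrt{c_0}\le\tfrac12
\]
if $c_0$ is small. Thus $g_j\ge1/2$ on $[-1,1]$, and the measure $\lambda_j=\sum_{m\ge1}\nu_j^{*m}/m$ has Fourier transform $-\log g_j$ there. Telescoping gives
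\[
\|\nu_1^{*m}-\nu_2^{*m}\|_K\le m2^{1-m}\|\nu_1-\nu_2\|_K\le m2^{1-m}\|J\|_1\|\mu_1-\mu_2\|_K .
\]
So $\|\lambda_1-\lambda_2\|_K\le C\|\mu_1-\mu_2\|_K$. The integral in the statement equals $\int W\,d(\lambda_2-\lambda_1)$, and \eqref{Eq:parts} concludes.
\proofend

Let $Z=X_1-X_2$, whose characteristic function is $|f|^2$. For $x>0$ define
\[
\psi=\min(1,-\log|f|^2),\qquad q(x)=\int_0^1\psi(t/x)w(t)\,dt,\qquad \gamma(x)=-\frac{Dq(x)}{q(x)} .
\]
The function $q$ is the smoothed tail and $\gamma$ is its local index.

\begin{lemma}
\label{Lem:q}
The function $q$ is $C^2$, and $q(x)\asymp Q(x):=E\min(1,Z^2/x^2)$. In particular $q$ is positive and bounded, $q(\infty)=0$, and $q(x)\le Cq(y)$ for $x\ge y$. Moreover,
\[
|Dq|+|D^2q|\le Cq,\qquad Dq\le Cq^2 .
\]
\end{lemma}

\proofbegin
Put $\psi_0=1-|f|^2$. Then $\psi_0\le\psi\le2\psi_0$ and $\psi-\psi_0\le C\psi_0^2$. Define $q_0$ like $q$, with $\psi_0$ in place of $\psi$. Then $q_0(x)=E[W(0)-W(Z/x)]$, so $q_0$ is nonincreasing and
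\[
q(x)\asymp q_0(x)\asymp Q(x)\asymp\int_0^1\psi(t/x)\,dt .
\]
Differentiating $q(x)=\int_0^\infty\psi(s)\,xw(sx)\,ds$ gives $D^jq(x)=\int_0^1\psi(t/x)w_j(t)\,dt$, with the bounded weights $w_1=(tw)'$ and $w_2=(tw_1)'$. This proves the first derivative bound. Finally, $\psi_0(t/x)\le2Q(x)$ for $0\le t\le1$. Hence $Dq\le Dq_0+CQ^2\le Cq^2$.
\proofend

For a given $n$, the contributions of the new batch and of the old sample are
\[
A(x)=kq(x),\qquad B(x)=nq(rx).
\]
Lemma~\ref{Lem:q} gives $DA\le CA^2/k$. With $p(x)=xq(x)$ we have
\begin{equation}
\label{Eq:AB}
A(x)=kp(x)/x,\qquad B(x)=kp(rx)/x .
\end{equation}
We also set $\delta_n=rd_n+1/r$.

\begin{lemma}
\label{Lem:Key}
There is an absolute $c_1\in(0,1]$ such that, if $n\ge2k$ and $A(y)+B(y)\le c_1$, then
\begin{equation}
\label{Eq:Key}
|DA(x)+2DB(x)+B(x)|\le C\delta_n\qquad\text{for all }x\ge y .
\end{equation}
\end{lemma}

\proofbegin
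Fix $x\ge y$, so that $A(x)+B(x)\le Cc_1$. Subtract from each of $n\Delta_{n,+k}/x$ and $n\Delta_{n,-k}/x$ an independent copy of itself. The resulting laws are at Kolmogorov distance at most $2d_n$. By \eqref{Eq:cf} their characteristic functions are
\[
g_1(t)=\Big|f\Big(\frac{t}{(1+\eps)x}\Big)\Big|^{2k}\Big|f\Big(\frac{t}{(1+\eps)rx}\Big)\Big|^{2n},\quad
g_2(t)=\Big|f\Big(\frac tx\Big)\Big|^{2k}\Big|f\Big(\frac{t}{(1-\eps)rx}\Big)\Big|^{2(n-k)} .
\]
For numbers $a_i\in[0,1]$ we have $1-\prod a_i\le\sum(1-a_i)$. So $\int_0^1(1-g_j)\le C(A(x)+B(x))\le c_0$ if $c_1$ is small, and Lemma~\ref{Lem:Log} applies. As $g_j\ge1/2$ on $[0,1]$, the truncation in the definition of $\psi$ is inactive at all the arguments involved. Therefore
\[
\big|A((1+\eps)x)+B((1+\eps)x)-A(x)-(1-\eps)B((1-\eps)x)\big|\le Cd_n .
\]
By Taylor's formula and Lemma~\ref{Lem:q}, the expression inside the modulus is $\eps(DA+2DB+B)(x)+O(\eps^2)$. Divide by $\eps$.
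\proofend

\begin{lemma}
\label{Lem:Index}
Suppose that either $\delta_n\log r_n\to0$, or $\delta_n\to0$ and $k_{n+1}=O(k_n)$. Then $\gamma(x)\to1/2$ as $x\to\infty$.
\end{lemma}

\proofbegin
\emph{Step 1: $p(x)$ does not tend to $0$.} Suppose that it does. Assume first that $k_n$ equals a constant $k$ along a subsequence, and fix $y$ with $kq(y)\le c_1/2$. By \eqref{Eq:AB}, $B$ and hence $DB$ tend to $0$ pointwise along the subsequence. Then \eqref{Eq:Key} gives $Dq=0$ on $[y,\infty)$, which contradicts $q>0=q(\infty)$. So $k_n\to\infty$.

We next make an observation. Suppose that, along some sequence of indices $n\to\infty$, points $y$ are chosen with
\begin{equation}
\label{Eq:hyp}
A(y)+B(y)\le c_1,\qquad B(x)\le y/x\quad(x\ge y).
\end{equation}
Put $\eta=\delta_n+1/k\to0$. From \eqref{Eq:Key} and $DA\le CA^2/k$ we get $D(x^{1/2}B)\ge-C\eta x^{1/2}$ on $[y,\infty)$. Integrating from $x$ to $x/\eta$ yields
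\[
B(x)\le\eta^{-1/2}\big(B(x/\eta)+C\eta\big)\le C\sqrt\eta\qquad(x\ge y).
\]
Together with $B(x)\le y/x$, this gives $\int_y^\infty B(x)\,dx/x\to0$. Integrating \eqref{Eq:Key} against $dx/x$, we conclude that
\begin{equation}
\label{Eq:flat}
B(y)\to0,\qquad |A(y)-A(Ty)|\le o(1)+C\delta_n\log T\quad\text{uniformly in }T\ge1 .
\end{equation}

Call $z$ a \emph{peak} if $p(z)=\sup_{x\ge z}p(x)$. Since $p$ is positive, continuous and tends to $0$, there are arbitrarily large peaks.

Suppose that $k_{n+1}=O(k_n)$. Let $y\to\infty$ through peaks, and let $n$ be the largest index with $k_nq(y)\le c_1/2$. Then $n\to\infty$ and $A(y)$ stays bounded away from $0$. By \eqref{Eq:AB}, both $A(x)$ and $B(x)$ are at most $A(y)y/x$ for $x\ge y$. So \eqref{Eq:hyp} holds and $A(2y)\le A(y)/2$. This contradicts \eqref{Eq:flat} with $T=2$.

Suppose instead that $\delta_n\log r_n\to0$. Let $z\to\infty$ through peaks, and take $n=\lfloor c_1/(2q(z))\rfloor$. Then $B(z/r)\to c_1/2$, and $B(x)\le c_1z/(2rx)$ for $x\ge z/r$. Let $y$ be the smallest $x\ge z/r$ with $A(x)\le c_1/2$. Then \eqref{Eq:hyp} holds, so $B(y)\to0$. Hence eventually $y>z/r$, and therefore $A(y)=c_1/2$. But $A(ry)=B(y)/r\to0$. This contradicts \eqref{Eq:flat} with $T=r$.

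\emph{Step 2: $\gamma\le2/3$ eventually.} By Step 1 there is $M\ge1$ such that arbitrarily large $z$ satisfy
\begin{equation}
\label{Eq:good}
\sup_{x\le z}p(x)\le Mp(z).
\end{equation}
Indeed, use running maxima if $p$ is unbounded, and points where $p$ is near its upper limit otherwise. Fix a small $\eta>0$, depending on $M$. For such a $z$, take $n=\lfloor\eta/q(z)\rfloor$ and $y=z/r$. If $z$ is large, then $\eta/2\le B(y)\le\eta$, and $A(y)\le M\eta$ by \eqref{Eq:AB}. Lemma~\ref{Lem:Key} gives
\begin{equation}
\label{Eq:gamma}
(1-2\gamma(z))B(y)=-DA(y)+O(\delta_n)\ge-CM^2\eta^2-C\delta_n .
\end{equation}
For $\eta$ small enough, it follows that $\gamma(z)\le2/3$, and so $p'(z)>0$, at every large $z$ satisfying \eqref{Eq:good}. The set defined by \eqref{Eq:good} is thus closed and contains a right neighbourhood of each of its large points. It therefore contains all large $z$.

\emph{Step 3.} By Step 2, $p(z)z^{-1/3}$ is eventually nondecreasing. Also $p$ is bounded on bounded intervals. Hence $p(z/r)/p(z)\to0$ as $z,r\to\infty$. With $n$ and $y$ as in Step 2, this says that $A(y)\to0$, and so $DA(y)\to0$. The equality in \eqref{Eq:gamma} now gives $\gamma(z)\to1/2$.
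\proofend

\subsection{Proof of Proposition~\ref{Prop:Stable}}

For $\tau=1/2$, Eq.~\eqref{Eq:scale} reads $s_m=k\{1+2\sqrt{km}/(m+k)\}$. So
\[
\frac{s_{n-k}}{s_n}=\frac{1+2\sqrt{r-1}/r}{1+2\sqrt r/(r+1)}=1+(1+o(1))r^{-3/2}.
\]
Now $d_n=\sup_x|F(xs_{n-k}/s_n)-F(x)|$, and $xF'(x)$ is continuous and vanishes at infinity. This gives (i).

For (ii), the same formula shows that $s_n<s_{n-k}$ when $\tau=1/2$ and $n\ge2k$. As $\tau\to0$ we have $s_m^\tau\to m+k$, so $s_n>s_{n-k}$ for small $\tau$. By continuity, equality holds at some intermediate $\tau$.
\proofend

\subsection{Proof of Theorem~\ref{Theo:First}}

If either conclusion fails, Lemma~\ref{Lem:Index} applies, and $q$ is regularly varying with index $-1/2$. We show that the same then holds for $P(|X_1|>x)$.

The fourth iterated integral of $\psi\ge0$ from the origin is $s^4q(1/s)/6$. By three applications of Lemma~\ref{Lem:RV}(ii), $\int_0^s\psi$ is regularly varying at $0$ with index $3/2$. So is the equivalent function $U(s)=\int_0^s(1-|f|^2)$. Next,
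\[
1-Ee^{-\lambda|Z|}=\frac2\pi\int_0^\infty\frac{1-|f(\lambda t)|^2}{1+t^2}\,dt=\frac{4}{\pi\lambda}\int_0^\infty\frac{t\,U(\lambda t)}{(1+t^2)^2}\,dt .
\]
Potter's bound and $U(s)\le s$ give $U(\lambda t)/U(\lambda)=O(1+t^{7/4})$, uniformly for small $\lambda$. By dominated convergence, the last expression is equivalent to a positive multiple of $U(\lambda)/\lambda$. Lemma~\ref{Lem:RV}(iii) shows that $P(|Z|>x)$ is regularly varying with index $-1/2$.

Finally, write $G(x)=P(|X_1|>x)$. For $0<\eta<1/2$,
\[
2G((1+\eta)x)\{1-G(\eta x)\}\le P(|Z|>x)\le2G((1-\eta)x)+G(\eta x)^2 .
\]
The left inequality gives $G(x)=O(P(|Z|>x))$, so the square on the right is negligible. Letting $x\to\infty$ and then $\eta\to0$ gives $G(x)\sim P(|Z|>x)/2$. This contradicts the hypothesis.
\proofend

\subsection{Proof of Theorems~\ref{Theo:Second} and \ref{Theo:Slow}: Lower Bounds}

Assume that $\kappa=\limsup r^{3/2}d_n$ is finite. Then $\delta_n\log r_n\to0$. By Lemma~\ref{Lem:Index}, the continuous function
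\[
b(u)=\tfrac12-\gamma(e^u)
\]
tends to $0$. In particular $q$ is eventually strictly decreasing, and for large $n$ we may define $u_n$ by $nq(e^{u_n})=c_1/2$. Then $u_n$ is increasing, $u_n\sim2\log n$, and
\begin{equation}
\label{Eq:un}
u_m-u_n=2\log(m/n)+o(1)\qquad\text{uniformly for }n\le m\le2n .
\end{equation}
Put
\[
\theta_n=\exp\Big(-\int_{u_n-\log r_n}^{u_n}b(u)\,du\Big).
\]
The lower limit of integration tends to infinity, because $r_n\le n$. Hence $\theta_n=r_n^{o(1)}$.

Take $y=e^{u_n+s}/r$ with $0\le s\le3$. For large $n$ we have $c_1/10\le B(y)\le c_1/2$. Since $\log p(e^u)$ has derivative $1/2+b(u)$, Eq.~\eqref{Eq:AB} gives
\[
A(y)/B(y)=(1+o(1))r^{-1/2}\theta_n\to0 .
\]
So Lemma~\ref{Lem:Key} applies at $y$. There $DA=-(1/2+o(1))A$ and $2DB+B=2b(u_n+s)B$. Multiplying \eqref{Eq:Key} by $2\sqrt r/B(y)$, we obtain
\begin{equation}
\label{Eq:Second}
\big|4\sqrt{r_n}\,b(u_n+s)-(1+o(1))\theta_n\big|\le C\kappa+o(1)\qquad\text{uniformly in }s\in[0,3].
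\end{equation}
In particular, for large $n$,
\begin{equation}
\label{Eq:crude}
|b(u_n+s)|\le r_n^{-1/3}\qquad(0\le s\le3).
\end{equation}

\emph{Lower bound in Theorem~\ref{Theo:Second}.} Here $r_n=n^{1-\alpha+o(1)}$. By \eqref{Eq:un} and \eqref{Eq:crude}, $b$ decays exponentially, and so $\theta_n\to1$. Let $v_n=4\sqrt{r_n}\,b(u_{2n})$. Since $u_{2n}-u_n\to2\log2<3$, we may apply \eqref{Eq:Second} at the point $u_{2n}$ with both indices $n$ and $2n$. As $r_{2n}/r_n\to2^{1-\alpha}$,
\[
\limsup|v_n-1|\le C\kappa,\qquad\limsup|2^{(1-\alpha)/2}v_n-1|\le C\kappa .
\]
Hence $2^{(1-\alpha)/2}-1\le3C\kappa$, and $\kappa\ge c(1-\alpha)$.

\medskip
\emph{Necessity in Theorem~\ref{Theo:Slow}.} Now $\kappa=0$, but nothing is known about the growth of $r_n$. We claim that $\theta_n\to1$ nevertheless. Let $H(u)=e^{u/6}|b(u)|$ for $u\ge0$. If $H$ is bounded, then $b$ is integrable and the claim follows. So assume that $H$ is unbounded.

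For large $u$, let $n(u)$ be the largest $n$ with $u_n\le u$, so that $u-u_{n(u)}\to0$. Suppose that $u\to\infty$ through points satisfying
\begin{equation}
\label{Eq:record}
\max_{[0,u]}H\le2H(u).
\end{equation}
Then $|b(v)|\le2|b(u)|e^{(u-v)/6}$ for $0\le v\le u$. With $n=n(u)$, Eq.~\eqref{Eq:crude} gives
\begin{equation}
\label{Eq:theta}
|\log\theta_n|\le12|b(u)|r_n^{1/6}+o(1)\le12r_n^{-1/6}+o(1)\to0 .
\end{equation}
By \eqref{Eq:Second}, it follows that $H(u+s)=(1+o(1))e^{s/6}H(u)$ uniformly in $s\in[0,2]$.

Call $u$ a \emph{record} if $H(u)=\max_{[0,u]}H$. There are arbitrarily large records. If $u$ is a large enough record, the last estimate shows that $[u+1,u+2]$ contains another record and that \eqref{Eq:record} holds at every point of $[u,u+2]$. By induction, \eqref{Eq:record} holds for all large $u$. Taking $u=u_n$ in \eqref{Eq:theta} proves the claim.

Eq.~\eqref{Eq:Second} now says that $4\sqrt{r_n}\,b(u_n+s)\to1$ uniformly in $s\in[0,3]$. For $n\le m\le2n$, apply this at the point $u_m$ with both indices $n$ and $m$, as \eqref{Eq:un} allows. We get $r_m/r_n\to1$ uniformly in that range. So $r_n$ is slowly varying.
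\proofend

\subsection{Proof of Theorems~\ref{Theo:Second} and \ref{Theo:Slow}: the Examples}

The next proposition gives the upper bound in Theorem~\ref{Theo:Second}. Its case $\alpha=1$ is the sufficiency in Theorem~\ref{Theo:Slow}.

\begin{proposition}
Let $k_n=o(n)$ be regularly varying with index $\alpha\in[0,1]$. There is a symmetric $F$ with a smooth density such that $\limsup r^{3/2}d_n\le C(1-\alpha)$.
\end{proposition}

\proofbegin
Put $\rho=(1-\alpha)/2\in[0,1/2]$. By Lemma~\ref{Lem:RV}(i) there is a smooth function $a(x)\sim r_{\lfloor x\rfloor}^{-1/2}$ with $Da/a\to-\rho$. Both $a$ and $Da$ tend to $0$. After modifying $a$ on a bounded interval, we may assume that $0<a\le1$ and $|Da|\le1$ on $(0,\infty)$. Define $\Psi$ on $(0,\infty)$ by the differential equation
\[
D\Psi=\Gamma\Psi,\qquad\Gamma=\tfrac12-\tfrac14a(1/\Psi),\qquad\Psi(1)=1 .
\]
Since $1/4\le\Gamma\le1/2$, the solution is global and is an increasing bijection of $(0,\infty)$. Also $|D\Gamma|\le\Gamma/4$, so $t^2\Psi''=(\Gamma^2-\Gamma+D\Gamma)\Psi<0$. By P\'olya's criterion, $f(t)=e^{-\Psi(|t|)}$ is a characteristic function. Its law has a smooth density, since $\Psi(t)\ge t^{1/4}$ for $t\ge1$.

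For real $m\in[n-k,n]$ and $t>0$, put $s=kt/(m(m+k))$ and
\[
\mathsf A=k\Psi(sm/k),\qquad\mathsf B=m\Psi(s).
\]
By \eqref{Eq:cf}, $e^{-\mathsf A-\mathsf B}$ is the characteristic function $f_+$ of $F_+$ at $m=n$, and the characteristic function $f_-$ of $F_-$ at $m=n-k$. Differentiating at fixed $t$ gives $m\,\partial_m(\mathsf A+\mathsf B)=\mathsf B\,\mathsf E$, where
\[
\mathsf E=\frac12a\Big(\frac m{\mathsf B}\Big)-\frac m{m+k}\Gamma\Big(\frac{sm}k\Big)\frac{\mathsf A}{\mathsf B}+\frac k{m+k}\Gamma(s).
\]
Fourier inversion gives $d_n\le\pi^{-1}\int_0^\infty|f_+-f_-|\,dt/t$. At fixed $m$, change the variable from $t$ to $\mathsf B$, for which $dt/t\le4\,d\mathsf B/\mathsf B$. For large $n$ this yields
\begin{equation}
\label{Eq:upper}
r^{3/2}d_n\le C\sup_{n-k\le m\le n}\int_0^\infty\sqrt r\,|\mathsf E|\,e^{-\mathsf B}\,d\mathsf B .
\end{equation}

Fix $\mathsf B>0$ and let $n\to\infty$, with any choice of $m\in[n-k,n]$. Regular variation gives $\sqrt r\,a(m/\mathsf B)\to\mathsf B^\rho$. The differential equation gives
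\[
\frac{\mathsf A}{\mathsf B}=\sqrt{\frac km}\,\exp\Big(-\frac14\int_s^{sm/k}a\big(1/\Psi(v)\big)\frac{dv}v\Big)\le\sqrt{\frac km}.
\]
In this integral $1/\Psi(v)$ lies between $\sqrt{km}/\mathsf B$ and $m/\mathsf B$, because $\Gamma\le1/2$. Both endpoints tend to infinity, and their ratio is at most $\sqrt r$. Potter's bound with exponent $2/3$ gives
\[
a(1/\Psi(v))\le2r^{1/3}a(m/\mathsf B)=O(r^{-1/6}).
\]
So the integral is $O(r^{-1/6}\log r)\to0$, and $\Gamma(sm/k)\to1/2$. Therefore $\sqrt r\,\mathsf E\to(\mathsf B^\rho-1)/2$.

It remains to dominate the integrand. The last two terms of $\sqrt r\,\mathsf E$ are bounded. The first is $O(\mathsf B+\mathsf B^{-1/6})$, uniformly in large $n$. This follows from Potter's bound when $m/\mathsf B$ exceeds a large constant, and from $a\le1$ and $r\le n=O(\mathsf B)$ otherwise. Dominated convergence in \eqref{Eq:upper} gives
\[
\limsup r^{3/2}d_n\le C\int_0^\infty|\mathsf B^\rho-1|e^{-\mathsf B}\,d\mathsf B\le C\rho ,
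\]
where we used $|\mathsf B^\rho-1|\le\rho|\log\mathsf B|\max(1,\sqrt{\mathsf B})$.
\proofend

\subsection{Proof of Theorem~\ref{Theo:Rem}}

We may assume that $EX_1=0$, $\sigma=1$ and $\kappa=\limsup R_n/\eps^3<\infty$. In this proof, $O$ and $o$ terms may depend on $F$ and on the sequence $k_n$, and are uniform for $t$ in bounded sets. The constants $c$ and $C$ remain absolute.

Let $Y'_k$ be the mean of an independent sample of size $k$, and let $T_m=\sqrt k(Y'_k-Y_m)$. The variables $n\Delta_{n,\pm k}/\sqrt k$ have the laws of $\xi_+=T_n/(1+\eps)$ and $\xi_-=T_{n-k}$. Write $g_\pm$ for their characteristic functions, and put
\[
\varrho(t)=g_+(t)-g_-(t)-\eps t^2e^{-t^2/2}.
\]
This is the Fourier transform of a signed measure of mass $0$ and Kolmogorov norm $R_n$. By \eqref{Eq:parts},
\begin{equation}
\label{Eq:weak}
\Big|\int\varrho\,\omega\,dt\Big|\le R_n\|\hat\omega'\|_1\qquad\text{for }\omega\in C_c^\infty(\mathbb R).
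\end{equation}

\emph{Step 1: a pointwise bound on $\varrho$.} The variables $T_n$ and $T_{n-k}$ are bounded in $L^3$. Their difference $-\sqrt k(Y_n-Y_{n-k})$ has the law of $-\eps T_{n-k}$. Hence $\|\xi_+-\xi_-\|_3=O(\eps)$, and H\"older's inequality gives $\varrho''=O(\eps)$. Since $\varrho(0)=\varrho'(0)=0$, we have $\varrho(t)=O(\eps t^2)$.

Apply \eqref{Eq:weak} to a symmetric mollifier of width $\eta\le1$ centered at $t$. This gives $\varrho(t)=O(R_n/\eta+\eps\eta^2)$, which is $O(\eps^{7/3})$ for $\eta=\eps^{2/3}$. The geometric mean of the two bounds, with weights $1/8$ and $7/8$, is
\begin{equation}
\label{Eq:point}
\varrho(t)=O(\eps^{13/6}|t|^{1/4}).
\end{equation}

\emph{Step 2: a linear equation.} Near $0$, write $\log f(s)=-s^2/2+\zeta(s)$, where $|\zeta(s)|+|s\zeta'(s)|=O(|s|^3)$. For $t\ge0$ put $u=t^2/2$ and
\[
\chi_k(u)=k\zeta\big(\sqrt{2u/k}\big).
\]
The characteristic function of $T_m$ is $\exp\{-(1+k/m)u+\chi_k(u)+m\zeta(-t\sqrt k/m)\}$. For $m\in[n-k,n]$, the last term in the exponent is $O(k^{3/2}/n^2)=o(\eps^2)$. Its derivative in $m$ is $O(t^3k^{3/2}/n^3)$, so it varies by $o(\eps^3)u$ over that interval. Define
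\[
v(u)=\exp\{\chi_k(u)+n\zeta(-t\sqrt k/n)\}-1=o(1).
\]
Then
\[
g_+(t)=e^{-u/(1+\eps)}\big\{1+v\big(u/(1+\eps)^2\big)\big\},\qquad g_-(t)=e^{-u/(1-\eps)}\{1+v(u)\}+o(\eps^3)u .
\]
With $P(u)=1-u+u^2/6$, Taylor's formula gives
\[
e^{-u/(1+\eps)}-e^{-u/(1-\eps)}=2\eps ue^{-u}+2\eps^3uP(u)e^{-u}+O(\eps^5u).
\]
Let $\vartheta=2(1+\eps)/\{(2+\eps)(1-\eps)\}=1+O(\eps)$. This value is chosen so that
\[
\frac1{1+\eps}-\frac\vartheta{(1+\eps)^2}=\frac1{1-\eps}-\vartheta=:\vartheta'=O(\eps).
\]
Multiplying the definition of $\varrho$ by $e^{\vartheta'u}$, we find that $V(u)=e^{-\vartheta u}v(u)$ satisfies
\begin{equation}
\label{Eq:V}
V\big(u/(1+\eps)^2\big)-V(u)=e^{\vartheta'u}\varrho(t)-2\eps^3uP(u)e^{-u}+o(\eps^3)u .
\end{equation}
Sum \eqref{Eq:V} over the points $u(1+\eps)^{-2j}$, $j\ge0$. Since $V$ is continuous and $V(0)=0$, Eq.~\eqref{Eq:point} gives $V=O(\eps^{7/6})$. So $v^2$ and $\eps V$ are both $o(\eps^2)$, and
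\begin{equation}
\label{Eq:chi}
\chi_k(u)=e^uV(u)+o(\eps^2).
\end{equation}

\emph{Step 3: the shape of $\chi_k$.} For a smooth $\phi$ supported in $[1/2,4]$, define
\[
\mathcal E_n(\phi)=\eps_n^{-2}\int\chi_{k_n}(\phi'+\phi)\,du+\int P\phi\,du .
\]
Put $h=e^u\phi$ and integrate \eqref{Eq:V} against $h(u)\,du/u$. By the bound on $V$ and \eqref{Eq:chi}, the left side becomes
\[
\int V(u)\big\{h((1+\eps)^2u)-h(u)\big\}\frac{du}u=2\eps\int\chi_k(\phi'+\phi)\,du+o(\eps^3)\|\phi\|_{C^2}.
\]
On the right side, the term containing $\varrho$ is at most $CR_n\|\phi\|_{C^2}$ in modulus, by \eqref{Eq:weak} in the variable $t$. Dividing by $2\eps^3$ gives, uniformly in $\phi$,
\begin{equation}
\label{Eq:E}
|\mathcal E_n(\phi)|\le(C\kappa+o(1))\|\phi\|_{C^2}.
\end{equation}

\emph{Step 4: two sample sizes.} Fix $j_0$. Since $k_n=o(n)$, for large $j_1$ the $j_1-j_0+1$ integers $k_{2^j}$, $j_0\le j\le j_1$, all lie in $[1,2^{j_1-j_0})$. Two of them lie in the same dyadic interval. Hence there are pairs $n,n'\to\infty$ with $n'\ge2n$ such that
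\begin{equation}
\label{Eq:compact}
\lambda=k_{n'}/k_n\in[1/2,2],\qquad\mu=\eps_{n'}/\eps_n\in[0,\lambda/2].
\end{equation}
By definition, $\chi_{k_{n'}}(u)=\lambda\chi_{k_n}(u/\lambda)$. For a smooth $\phi$ supported in $[1,2]$, put
\[
\phi_1=\phi'+\phi/\lambda,\qquad\phi_2(u)=\lambda(\phi'+\phi)(\lambda u).
\]
A change of variable shows that $\int\chi_{k_{n'}}(\phi_1'+\phi_1)\,du=\int\chi_{k_n}(\phi_2'+\phi_2)\,du$. The terms that depend on $F$ therefore cancel in the following difference:
\begin{equation}
\label{Eq:S}
\mathcal E_n(\phi_2)-\mu^2\mathcal E_{n'}(\phi_1)=\int S\phi\,du,
\end{equation}
where
\[
S(u)=\mu^2\Big(P'(u)-\frac{P(u)}\lambda\Big)-\frac{P'(u/\lambda)}\lambda+P(u/\lambda).
\]
The polynomial $S$ has constant term $(1-\mu^2)(1+1/\lambda)$, and its coefficient of $u^2$ is $(1/\lambda-\mu^2)/(6\lambda)$. Both vanish only at $\lambda=\mu=1$, which lies outside the compact set described by \eqref{Eq:compact}.

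Fix a nonzero smooth $\phi_0\ge0$ supported in $[1,2]$, and take $\phi=S\phi_0$. By compactness, $\int S^2\phi_0\ge c$, and $\phi_1,\phi_2$ have $C^2$ norms at most $C$. Eqs.~\eqref{Eq:E} and \eqref{Eq:S} give $c\le C\kappa+o(1)$, with absolute $c$ and $C$. This proves the theorem.
\proofend

\end{document}
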